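# A Short Proof of the Error Bounds for Zeroth-Order Deep Learning of Fully Nonlinear Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Ouyang, Pham and Zhou (2026) learn the solution of a black-box parabolic PDE, together with its gradient and Hessian, by regression on zeroth-order derivative (ZOD) estimators. Their main theorem bounds the error of one iteration under a weak and under a strong simulator. We give a short, self-contained proof that treats both simulators at once. We discard the part of the loss that does not depend on the network, and we compare norms instead of losses. A single moment estimate for the ZOD estimators then controls both the sampling error and the discretization of the rewards. No truncation or differentiation of the stochastic flow is needed. The proof uses less smoothness than the original and gives a better dependence on the bandwidth.

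**Keywords:** Nonlinear PDEs, zeroth-order derivative estimators, empirical risk minimization, moment inequalities, sample complexity

## 1 Introduction

Value iteration reduces a fully nonlinear parabolic PDE to a sequence of linear ones, each of which takes the gradient and Hessian of the previous iterate as input. When the equation is accessible only through simulation, these derivatives must be estimated from function values. Jia et al. (2026) do this by perturbing the starting points of simulated paths and training three networks on the resulting ZOD estimators. Their main result, in their Section 5.2, is a high-probability bound on the one-step error in a weighted second-order Sobolev norm. A bound on the total error follows from it.

Their proof compares the full empirical loss with the full population loss. For the discretization error, it differentiates the second moment of the reward in time and estimates the pathwise quadrature error and its spatial derivatives. For the sampling error, it derives tail bounds for path suprema, truncates the loss separately for each simulator, and applies McDiarmid's inequality and a Rademacher complexity bound. The strong simulator also calls for four derivatives of the stochastic flow.

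This paper replaces those steps by three observations.

- **The squared target does not affect the minimizer.** Without it, the loss is affine in the target. Moments of the targets at fixed times then suffice to bound the sampling error.
- **Hölder continuity suffices for the time grid.** The theorem asserts order $N^{-1}$ for the squared error, where $N$ is the number of time steps. If one works with norms, each discretization estimate need only have order $N^{-1/2}$.
- **One estimate serves twice.** We bound the moments of the ZOD estimator of an arbitrary test function, directly from finite differences of the paths. Applied to the terminal and source functions, this bounds the targets. Applied to the remainder of the rectangle rule, it bounds their discretization bias.

We recover both parts of the one-step theorem and the total error bound. Under the weak simulator, the factor $\epsilon^{-4}$ in the statistical error improves to $\epsilon^{-2}$. In one degenerate case, that of a single sample and a confidence level near zero, the original statement needs a small correction, which we give in Section 4.2.

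### Related Literature

The algorithm, the simulators, the use of common noise and the bounds being reproved are due to Jia et al. (2026). Theirs is the only earlier proof we know. Related regression schemes for known coefficients appear in Gobet and Turkedjiev (2016) and Han et al. (2024).

Our tools are classical, and the contribution is the way they are combined. Separating the quadratic and multiplier parts of the squared loss is standard; see Mendelson (2014). Lemma 1 joins the Gaussian smoothing estimate (Nesterov and Spokoiny, 2017; Balasubramanian and Ghadimi, 2022) to an interpolation inequality of Landau–Kolmogorov type. Lemma 3 is an elementary maximal inequality with an envelope, as in van der Vaart and Wellner (1996, Section 2.14). Jentzen and Welti (2020) use parameter nets and Khintchine's inequality in a similar way for neural networks. Lemma 6 is the usual Lyapunov estimate, of which Hudde et al. (2019) give a general form. Hutzenthaler and Nguyen (2021) estimate iterated differences of SDE solutions under two bounded derivatives of the coefficients, as we do in Proposition 2.

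Section 2 recalls the problem and the algorithm. Section 3 states the estimates for ZOD estimators, and Section 4 states the error bounds. Section 5 concludes. The proofs are in the Appendix.

## 2 Problem Description and Preliminaries

Consider, on $[0,T]\times\mathbb R^d$, the equation
$$
\partial_tv+\mathcal L_tv+f(t,x,v,\nabla v,\nabla^2v)=0,\qquad v(T,\cdot)=g,
$$
where $\mathcal L_t=\operatorname{tr}(\sigma\sigma^\top\nabla^2)+b\cdot\nabla$ generates the diffusion
$$
dX_s=b(s,X_s)\,ds+\sqrt2\,\sigma(s,X_s)\,dW_s. \tag{2.1}
$$
We write $X^{t,x}$ for the solution started at $(t,x)$, and set $P_{t,s}\psi(x)=\mathbb E\psi(X^{t,x}_s)$. The base path is $X=X^{0,x_0}$.

Vectors and tensors carry the Euclidean norm, $\|\cdot\|_r$ is the $L^r(\mathbb P)$ norm, and $w(x)=1+|x|$. For a function $u(t,x)$, we write $u_t=u(t,\cdot)$.

Fix $\beta>0$. On triplets in $\mathbb R\times\mathbb R^d\times\mathbb R^{d\times d}$, we use the inner product with $|(V,G,H)|^2=\beta|V|^2+\beta|G|^2+|H|^2$. The mixed norm of Jia et al. (2026) is then
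$$
\|\varphi\|^2=\int_0^Te^{\beta t}\,\mathbb E|\varphi(t,X_t)|^2\,dt .
$$

### 2.1 Value Iteration

For a triplet of functions $\mathbf U$, put
$$
F(t,x)=f(t,x,\mathbf U(t,x)),\qquad J_t=P_{t,T}g+\int_t^TP_{t,s}F_s\,ds .
$$
Thus $J$ is the Feynman–Kac solution of the linear equation with source $F$. For $Z\sim\mathcal N(0,I_d)$ and a bandwidth $0<\epsilon\le1$, define
$$
D\psi=(\psi,\nabla\psi,\nabla^2\psi),\qquad
D^\epsilon\psi(x)=\mathbb E\Big(\psi(x),\ \frac Z\epsilon\psi(x+\epsilon Z),\ \frac{ZZ^\top-I_d}{\epsilon^2}\psi(x+\epsilon Z)\Big).
$$
The solution mapping is $\mathcal S(\mathbf U)=DJ$, and its ZOD version is $\mathcal S^\epsilon(\mathbf U)=D^\epsilon J$. The solution triplet $\mathbf u^*$ of the PDE is a fixed point of $\mathcal S$.

### 2.2 Simulators and the Empirical Loss

Let $h=T/N$ and $t_j=jh$. One sample consists of a base path $X$, an independent Gaussian vector $Z$, and, for each $j<N$, branches that solve (2.1) on $[t_j,T]$ with fresh noise. We suppress the index $j$ on the branches. For a test function $\psi$ and $s\in[t_j,T]$, the estimators are as follows.

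**Weak simulator, one-point estimator.** A single branch $X^+$ starts from $X_{t_j}+\epsilon Z$, and
$$
Y_{j,s}[\psi]=\Big(\psi(X_s),\ \frac Z\epsilon\psi(X_s^+),\ \frac{ZZ^\top-I_d}{\epsilon^2}\psi(X_s^+)\Big).
$$

**Strong simulator, multi-point estimator.** Three branches $X^0$ and $X^\pm$ start from $X_{t_j}$ and $X_{t_j}\pm\epsilon Z$. They are driven by the same Brownian motion, and
$$
Y_{j,s}[\psi]=\Big(\psi(X_s),\ Z\,\frac{\psi(X_s^+)-\psi(X_s^-)}{2\epsilon},\ (ZZ^\top-I_d)\frac{\psi(X_s^+)+\psi(X_s^-)-2\psi(X_s^0)}{2\epsilon^2}\Big).
$$

In both cases, the Markov property, the symmetry of $Z$ and $\mathbb EZZ^\top=I_d$ give
$$
\mathbb E\big[Y_{j,s}[\psi]\mid X_{t_j}\big]=(D^\epsilon P_{t_j,s}\psi)(X_{t_j}) \tag{2.2}
$$
for $\psi$ of polynomial growth.

Let $\mathcal H=\{\varphi_\theta:\theta\in\Theta\}$ be a class of triplets of multilayer perceptrons, and let $\mathbf U_0\in\mathcal H$. At iteration $n$, the function $F$ is formed from $\mathbf U_{n-1}$, and the training target at time $t_j$ is
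$$
Y_j=Y_{j,T}[g]+h\sum_{i=j}^{N-1}Y_{j,t_i}[F_{t_i}]. \tag{2.3}
$$
The algorithm draws $B$ new independent samples and chooses
$$
\mathbf U_n\in\arg\min_{\varphi\in\mathcal H}\ \frac1B\sum_{i=1}^B\sum_{j=0}^{N-1}he^{\beta t_j}\big|\varphi(t_j,X^{(i)}_{t_j})-Y_j^{(i)}\big|^2 . \tag{2.4}
$$
This is the empirical risk minimizer of Jia et al. (2026), with their three losses written as one.

## 3 Estimates for Zeroth-Order Derivative Estimators

**Assumption 1.** Equation (2.1) has a unique strong solution from every starting point, $|b(t,x)|\le L_bw(x)$, and $|\sigma(t,x)|\le\sigma_0$.

Fix a growth exponent $k\ge1$ and, for $\psi\in C^l(\mathbb R^d)$, set
$$
[\psi]_l=\max_{0\le i\le l}\ \sup_x\frac{|\nabla^i\psi(x)|}{w(x)^k}.
$$
For $l=0$, $\psi$ need only be measurable.

The constants $C,c$ may change from line to line. They depend only on $d,T,\beta,x_0,k$ and the bounds in the assumptions in force. They never depend on $\epsilon,N,B,\delta,n$ or the moment order $r$.

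**Lemma 1.** *If $[\psi]_4<\infty$ and $0<\eta\le1$, then*
$$
|D^\eta\psi-D\psi|\le C\eta^2[\psi]_4\,w^k,\qquad
[\psi]_2\le C\big(\eta^{-2}[\psi]_0+\eta^2[\psi]_4\big).
$$

The first inequality bounds the ZOD bias. The second will supply regularity in time for spatial derivatives. The next result is the only place where common noise is used.

**Proposition 2.** *Suppose Assumption 1 holds. For $r\ge2$ and $t_j\le s\le T$, we have $\|X_s\|_r\le C\sqrt r$ and the following bounds.*

*(a) For either estimator,*
$$
\|Y_{j,s}[\psi]\|_r\le C\epsilon^{-2}r^{1+k/2}[\psi]_0 .
$$

*(b) If $b$ and $\sigma$ have bounded continuous spatial derivatives of orders one and two, then the multi-point estimator satisfies*
$$
\|Y_{j,s}[\psi]\|_r\le Ce^{cr}[\psi]_2 .
$$

## 4 Convergence Analysis

We write $u\in C_p^{1,l}$ if $u$, $\partial_tu$ and the spatial derivatives of $u$ up to order $l$ are continuous and grow polynomially in $x$, uniformly in $t$. Mixed derivatives are not required.

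**Assumption 2.** The activation function is Lipschitz, and $\Theta$ is a compact subset of $[-R,R]^p$.

**Assumption 3.** The function $g$ has polynomial growth. Moreover, $J\in C_p^{1,4}$ and $F\in C_p^{1,2}$, with growth bounds uniform over $\mathbf U\in\mathcal H$.

Both assumptions follow from those of Jia et al. (2026), who also require a $C_b^5$ activation and regularity of the second moment of the reward.

Under Assumption 2, there is a constant $\Lambda\ge1$ such that
$$
|\varphi_\theta(t,x)|\le\Lambda w(x),\qquad
|\varphi_\theta(t,x)-\varphi_{\theta'}(s,y)|\le\Lambda\big(|t-s|+|x-y|+w(x)|\theta-\theta'|_\infty\big). \tag{4.1}
$$
Indeed, if $\bar m$ is the largest layer size, then every affine layer $A_\theta$ satisfies
$$
|A_\theta z|\le\bar mRw(z),\qquad |A_\theta z-A_{\theta'}z'|\le\bar mR|z-z'|+\bar mw(z)|\theta-\theta'|_\infty .
$$
Induction over the layers gives (4.1) with $\Lambda=(C\bar m)^{\mathrm{depth}}$. We put
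$$
\mathcal P=\Lambda^2\sqrt p .
$$
For fixed depth and widths at most polynomial in $d$, both $\Lambda$ and $\mathcal P$ are bounded by polynomials in $d$ determined by the architecture.

### 4.1 One-Step Sample Complexity

The statistical input is the following inequality.

**Lemma 3.** *Let $(Q_\theta)_{\theta\in\Theta}$ and $M$ be real random variables with $|Q_\theta|\le M$ and $|Q_\theta-Q_{\theta'}|\le M|\theta-\theta'|_\infty$. For independent copies $(Q^{(i)},M^{(i)})$, set*
$$
\Delta=\sup_{\theta\in\Theta}\Big|\frac1B\sum_{i=1}^BQ^{(i)}_\theta-\mathbb EQ_\theta\Big| .
$$
*Then, for $r\ge2$,*
$$
\|\Delta\|_r\le7\sqrt{\frac{r+p\log(2RB+1)}B}\ \|M\|_r .
$$

Define the one-step error and the approximation error by
$$
E_n=\|\mathbf U_n-\mathcal S(\mathbf U_{n-1})\|,\qquad
\mathcal A_n=\inf_{\varphi\in\mathcal H}\|\varphi-\mathcal S^\epsilon(\mathbf U_{n-1})\| .
$$

**Theorem 4.** *Suppose Assumptions 1–3 hold. Let $0<\epsilon,\delta<1$ and $\ell=\max\{1,\log(B/\delta)\}$. There is an exponent $q$, depending only on the growth orders in Assumption 3, for which the following statements hold.*

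*(a) With the weak simulator and the one-point estimator, with probability at least $1-\delta$,*
$$
E_n\le\mathcal A_n+C\Bigg(\underbrace{\frac\Lambda{\sqrt N}+\frac1{N\epsilon^2}}_{\text{discretization}}+\underbrace{\epsilon^2}_{\text{ZOD bias}}+\underbrace{\Big(\frac{\mathcal P\,\epsilon^{-2}\ell^q}{\sqrt B}\Big)^{1/2}}_{\text{statistical error}}\Bigg).
$$

*(b) Suppose also that $b,\sigma$ are as in Proposition 2(b), that $g\in C^2$ has derivatives of polynomial growth, and that $F\in C_p^{1,4}$ uniformly over $\mathcal H$. With the strong simulator and the multi-point estimator, with probability at least $1-\delta$,*
$$
E_n\le\mathcal A_n+C\Bigg(\frac\Lambda{\sqrt N}+\epsilon^2+\Big(\frac{\mathcal P\min\{\epsilon^{-2}\ell^q,\ e^{c\sqrt\ell}\}}{\sqrt B}\Big)^{1/2}\Bigg).
$$

Part (b) uses two spatial derivatives of $b$ and $\sigma$, two of $g$, and four of $F$. The original theorem assumes five, four and five, respectively. Apart from the assumed bounds, the dimension enters $C$ only through $|I_d|$ and the moments of $|Z|$, and hence polynomially.

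### 4.2 The Squared Error and the Total Error

**Assumption 4.** There is $\gamma\in[0,1)$ such that $\|\mathcal S(\mathbf U)-\mathcal S(\mathbf U')\|\le\gamma\|\mathbf U-\mathbf U'\|$ for all triplets $\mathbf U,\mathbf U'$.

To state the bounds in their original form, let $\Gamma=\epsilon^{-4}\sqrt{\log(1/\epsilon)}\,\ell^q$ and
$$
\mathcal E(\delta)=
\begin{cases}
N^{-1}\epsilon^{-4}+\epsilon^4+\mathcal PB^{-1/2}\,\Gamma&\text{in case (a)},\\[3pt]
N^{-1}+\epsilon^4+\mathcal PB^{-1/2}\min\{\Gamma,e^{c\sqrt\ell}\}&\text{in case (b)}.
\end{cases}
$$
In the next theorem, as in Jia et al. (2026), $C$ also absorbs the bounds on the networks, here $\Lambda$.

**Theorem 5 (Jia et al., 2026).** *In either case of Theorem 4, with probability at least $1-\delta$,*
$$
E_n^2\le C\,\mathcal E(\delta)+2\mathcal A_n^2 .
$$
*If Assumption 4 also holds, then with probability at least $1-\delta$,*
$$
\|\mathbf U_n-\mathbf u^*\|\le\gamma^n\|\mathbf U_0-\mathbf u^*\|+\sum_{i=1}^n\gamma^{n-i}\mathcal A_i+C\,\frac{1-\gamma^n}{1-\gamma}\sqrt{\mathcal E(\delta/n)} .
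$$

The original bounds are slightly larger. They have an extra factor $1+\sqrt{\log(1/\delta)}$ in the statistical term of $\mathcal E$, and a factor $\sqrt2$ before the sum.

They are also written with $\log(B/\delta)$ in place of $\ell$. If $B\ge2$ or $\delta\le1/2$, then $\ell\le\log(B/\delta)/\log2$, so this changes only the constants.

In the remaining case, some lower bound on the logarithm is needed when $q>0$. Take $d=B=\beta=T=1$, $f=0$ and $g=1$, and let $\mathcal H$ consist of the constant triplets in $[-1,1]^3$. Then $\mathcal S=\mathcal S^\epsilon=(1,0,0)\in\mathcal H$. In case (a), $\mathbf U_n$ is $(1,Z/\epsilon,(Z^2-1)/\epsilon^2)$ clipped to $[-1,1]^3$. Since $\max\{|Z|,|Z^2-1|\}\ge1/2$, we always have $E_n^2\ge1/4$. The bound with $\log(B/\delta)$, however, tends to $C(N^{-1}\epsilon^{-4}+\epsilon^4)$ as $\delta\uparrow1$, and this can be made arbitrarily small.

## 5 Concluding Remarks

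The proof uses only three properties of the estimators: linearity in the test function, the mean identity (2.2), and the moment growth in Proposition 2. Polynomial growth in $r$ produces the factor $\ell^q$, while growth like $e^{cr}$ produces $e^{c\sqrt\ell}$. Other simulators or variance reduction schemes can be analyzed by checking the same properties. As in the original analysis, the optimization error is not treated, and no optimality is claimed for the rate in $B$.

## Appendix A. Proof of Statements

### A.1 Proof of Lemma 1

By Gaussian integration by parts, the last two components of $D^\eta\psi(x)$ equal $\mathbb E\nabla^i\psi(x+\eta Z)$ for $i=1,2$. Expand $\nabla^i\psi$ to first order at $x$. The linear term has mean zero, and the remainder is at most $\eta^2|Z|^2[\psi]_4w(x)^kw(Z)^k$. This proves the first inequality.

The definition of $D^\eta$ gives $|D^\eta\psi|\le C\eta^{-2}[\psi]_0w^k$. Adding the two bounds proves the second inequality. ∎

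### A.2 Proof of Proposition 2

**Lemma 6.** *Let $d\xi_s=\mu_s\,ds+\nu_s\,dW_s$ on $[t,T]$, and let $\rho_s=(\lambda+|\xi_s|^2)^{1/2}$ with $\lambda>0$. Suppose $|\mu_s|\le\alpha\rho_s$ and $|\nu_s|^2\le\kappa\rho_s^2$ for constants $\alpha,\kappa$. Then, for $r\ge2$,*
$$
\|\rho_s\|_r\le e^{(\alpha+r\kappa/2)T}\|\rho_t\|_r .
$$

*Proof.* By Itô's formula, the drift of $\rho^r$ is at most
$$
r\rho^{r-1}|\mu|+\tfrac12r(r-1)\rho^{r-2}|\nu|^2\le r(\alpha+r\kappa/2)\rho^r .
$$
Hence $e^{-r(\alpha+r\kappa/2)s}\rho_s^r$ is a nonnegative local supermartingale, and Fatou's lemma gives the claim. ∎

**Part (a).** Apply Lemma 6 to any solution $\xi$ of (2.1), with $\lambda=r$, $\alpha=2L_b$ and $\kappa=2\sigma_0^2/r$. This gives
$$
\|\xi_s\|_r\le C(\sqrt r+\|\xi_t\|_r).
$$
Use this first for the base path and then for the branches, recalling that $\|Z\|_r\le\sqrt{d+r}$. If $\Xi$ denotes the sum of $1+|Z|+|X_s|$ and the norms of the branches at time $s$, then $\|\Xi\|_r\le C\sqrt r$ for every $r\ge2$. Part (a) follows from
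$$
|Y_{j,s}[\psi]|\le C\epsilon^{-2}[\psi]_0\,\Xi^{k+2}.
$$

**Part (b).** Put
$$
z^\pm=\frac{X^\pm-X^0}\epsilon,\qquad
\xi=\Big(\frac{X^++X^--2X^0}{\epsilon^2},\ |z^+|^2,\ |z^-|^2\Big),\qquad
\rho=(1+|\xi|^2)^{1/2}.
$$
Suppose the first two derivatives of a function $\chi$ are bounded by $K$ on the convex hull of $X^0,X^+,X^-$. Taylor's formula at $X^0$ gives
$$
\frac{|\chi(X^\pm)-\chi(X^0)|}\epsilon\le K|z^\pm|,\qquad
\frac{|\chi(X^+)+\chi(X^-)-2\chi(X^0)|}{\epsilon^2}\le2K|\xi| . \tag{A.1}
$$

Take $\chi=b(s,\cdot)$ and $\chi=\sigma(s,\cdot)$, and recall that the branches share one Brownian motion. The first inequality bounds the drift and diffusion coefficients of $z^\pm$ by $C|z^\pm|$. By Itô's formula, those of $|z^\pm|^2$ are bounded by $C|z^\pm|^2$. The second inequality bounds the coefficients of the first component of $\xi$ by $C|\xi|$.

Lemma 6 therefore applies to $\xi$ with $\lambda=1$ and $\alpha,\kappa\le C$. Since $\xi_{t_j}=(0,|Z|^2,|Z|^2)$, we obtain $\|\rho_s\|_r\le Ce^{cr}$.

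Now take $\chi=\psi$ and $K=[\psi]_2\Xi^k$ in (A.1). Since $|z^\pm|\le\rho$ and $1\le\rho$,
$$
|Y_{j,s}[\psi]|\le C[\psi]_2\,\Xi^{k+2}\rho_s .
$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 Proof of Lemma 3

Let $e_i$ be independent uniform signs, independent of the data. We use two textbook inequalities.

- *Symmetrization* (van der Vaart and Wellner, 1996, Lemma 2.3.1): for i.i.d. integrable vectors $V_i$ in a finite-dimensional normed space, $\|\sum_i(V_i-\mathbb EV_i)\|_r\le2\|\sum_ie_iV_i\|_r$.
- *Khintchine's inequality*: for real numbers $a_i$ and $s\ge2$, $\|\sum_ie_ia_i\|_s\le\sqrt s\,(\sum_ia_i^2)^{1/2}$.

Cover $[-R,R]^p$ by at most $(2RB+1)^p$ cubes of side $1/B$. Choose a point of $\Theta$ in each cube that meets $\Theta$, and call the resulting set $\Theta_0$. Replacing $\Theta$ by $\Theta_0$ changes $\Delta$ by at most $2\|M\|_r/B$ in $L^r$.

Let $s=r+p\log(2RB+1)$, so that $|\Theta_0|^{1/s}\le e$. Conditionally on the data,
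$$
\Big(\mathbb E_e\max_{\theta\in\Theta_0}\Big|\sum_ie_iQ^{(i)}_\theta\Big|^r\Big)^{1/r}
\le\Big(\sum_{\theta\in\Theta_0}\mathbb E_e\Big|\sum_ie_iQ^{(i)}_\theta\Big|^s\Big)^{1/s}
\le e\sqrt s\,\Big(\sum_i(M^{(i)})^2\Big)^{1/2}.
$$
By the triangle inequality in $L^{r/2}$, the right side has $L^r$ norm at most $e\sqrt{sB}\,\|M\|_r$. Symmetrization now gives
$$
\|\Delta\|_r\le\big(2e\sqrt{s/B}+2/B\big)\|M\|_r\le7\sqrt{s/B}\,\|M\|_r .\qquad∎
$$

### A.4 Proof of Theorem 4

Condition on $\mathbf U_{n-1}$, and write $S=DJ$ and $S^\epsilon=D^\epsilon J$. Let $k$ be one more than the largest growth order in Assumption 3. In the estimates that use the extra hypotheses of (b), enlarge $k$ to exceed their growth orders by one as well.

Let $u=J$ or, in case (b), $u=F$. If $|t-s|\le h$, then $[u_t-u_s]_0\le C/N$ and $[u_t-u_s]_4\le C$. Lemma 1 with $\eta=N^{-1/4}$ gives
$$
[u_t-u_s]_2\le CN^{-1/2}. \tag{A.2}
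$$

**The regression on the grid.** Define
$$
\|\varphi\|_{\mathcal G}^2=\sum_{j<N}he^{\beta t_j}\,\mathbb E|\varphi(t_j,X_{t_j})|^2,\qquad
m(t_j,X_{t_j})=\mathbb E[Y_j\mid X_{t_j}],
$$
and
$$
Q_\theta=\sum_{j<N}he^{\beta t_j}\Big(|\varphi_\theta(t_j,X_{t_j})|^2-2\big\langle\varphi_\theta(t_j,X_{t_j}),Y_j\big\rangle\Big).
$$
The loss in (2.4) differs from $B^{-1}\sum_iQ^{(i)}_\theta$ by a term independent of $\theta$. Also, $\mathbb EQ_\theta=\|\varphi_\theta-m\|_{\mathcal G}^2-\|m\|_{\mathcal G}^2$. With $\Delta$ as in Lemma 3, every $\varphi\in\mathcal H$ therefore satisfies
$$
\|\mathbf U_n-m\|_{\mathcal G}^2\le\|\varphi-m\|_{\mathcal G}^2+2\Delta .
$$
Taking square roots and using the triangle inequality twice, we get
$$
\|\mathbf U_n-S\|_{\mathcal G}\le\|\varphi-S\|_{\mathcal G}+2\|m-S\|_{\mathcal G}+\sqrt{2\Delta}. \tag{A.3}
$$

**From the grid to continuous time.** For $\varphi\in\mathcal H$, let $\zeta_t=e^{\beta t/2}(\varphi-S)(t,X_t)$. For $t\in[t_j,t_{j+1})$, the bounds (4.1), (A.2) and $[J_t]_3\le C$ give
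$$
|\zeta_t-\zeta_{t_j}|\le C\Lambda\big(w(X_t)+w(X_{t_j})\big)^k\big(N^{-1/2}+|X_t-X_{t_j}|\big).
$$
Assumption 1, the moments of $X$ and the Burkholder–Davis–Gundy inequality give $\|X_t-X_{t_j}\|_4\le C\sqrt h$. Hence $\|\zeta_t-\zeta_{t_j}\|_2\le C\Lambda N^{-1/2}$. By the triangle inequality in $L^2(dt\otimes\mathbb P)$,
$$
\big|\,\|\varphi-S\|-\|\varphi-S\|_{\mathcal G}\big|\le C\Lambda N^{-1/2}\qquad\text{for all }\varphi\in\mathcal H .
$$
By Lemma 1, both norms of $S-S^\epsilon$ are at most $C\epsilon^2$. Inserting these bounds in (A.3) and taking the infimum over $\varphi$ yields
$$
E_n\le\mathcal A_n+C\big(\Lambda N^{-1/2}+\epsilon^2\big)+2\|m-S^\epsilon\|_{\mathcal G}+\sqrt{2\Delta}. \tag{A.4}
$$
We bound the last two terms with Proposition 2.

**The discretization of the reward.** For $s\in[t_i,t_{i+1})$, put
$$
\psi_s=F_{t_i}-F_s-(t_{i+1}-s)\mathcal L_sF_{t_i}.
$$
For $i\ge j$, apply Itô's formula to $s\mapsto(t_{i+1}-s)F_{t_i}(X_s^{t_j,x})$ on $[t_i,t_{i+1}]$. The stochastic integral has mean zero by polynomial growth, so
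$$
hP_{t_j,t_i}F_{t_i}=\int_{t_i}^{t_{i+1}}P_{t_j,s}(F_s+\psi_s)\,ds .
$$
Sum over $i\ge j$, add $P_{t_j,T}g$, and apply $D^\epsilon$. By (2.2) and (2.3),
$$
(m-S^\epsilon)(t_j,X_{t_j})=\int_{t_j}^T\mathbb E\big[Y_{j,s}[\psi_s]\mid X_{t_j}\big]\,ds .
$$
Assumptions 1 and 3 give $[\psi_s]_0\le C/N$. In case (b), we also have $[\mathcal L_sF_{t_i}]_2\le C$, so (A.2) gives $[\psi_s]_2\le CN^{-1/2}$. Proposition 2 with $r=2$ now yields
$$
\|m-S^\epsilon\|_{\mathcal G}\le
\begin{cases}
CN^{-1}\epsilon^{-2}&\text{in case (a)},\\
CN^{-1/2}&\text{in case (b)}.
\end{cases} \tag{A.5}
$$

**The statistical error.** By (4.1), Lemma 3 applies with
$$
M=2e^{\beta T}\Lambda^2\sum_{j<N}h\,w(X_{t_j})\big(w(X_{t_j})+|Y_j|\big).
$$
By (2.3), Proposition 2 and the Cauchy–Schwarz inequality,
$$
\|M\|_r\le C\Lambda^2\epsilon^{-2}r^{(k+3)/2}\quad\text{in both cases},\qquad
\|M\|_r\le C\Lambda^2e^{cr}\quad\text{in case (b)}.
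$$
The first bound does not use the extra hypotheses of (b), so its $k$ is determined by Assumption 3 alone.

For $2\le r\le2\ell$, we have $r+p\log(2RB+1)\le Cp\ell$. By Markov's inequality and Lemma 3, with probability at least $1-e^{-\ell}\ge1-\delta$,
$$
\Delta\le e^{\ell/r}\|\Delta\|_r\le Ce^{\ell/r}\sqrt{p\ell/B}\ \|M\|_r .
$$
Choose $r=2\ell$ with the first bound on $M$, or $r=2\sqrt\ell$ with the second. With $q=2+k/2$, these choices give, respectively,
$$
\Delta\le\frac{C\mathcal P\epsilon^{-2}\ell^q}{\sqrt B},\qquad
\Delta\le\frac{C\mathcal Pe^{c\sqrt\ell}}{\sqrt B}. \tag{A.6}
$$
Both right sides are deterministic, so in case (b) we may use the smaller one. Substituting (A.5) and (A.6) into (A.4) proves the theorem. ∎

### A.5 Proof of Theorem 5

We first show that, with probability at least $1-\delta$,
$$
E_n\le\mathcal A_n+C\sqrt{\mathcal E(\delta)}. \tag{A.7}
$$
If $\epsilon\le1/2$, this follows from Theorem 4, because $\epsilon^{-2}\ell^q\le\Gamma$ and $N^{-1/2}+N^{-1}\epsilon^{-2}\le2N^{-1/2}\epsilon^{-2}$. If $\epsilon>1/2$, it follows from the deterministic bound
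$$
E_n\le\|\mathbf U_n\|+\|\mathcal S(\mathbf U_{n-1})\|\le C\le4C\epsilon^2 .
$$
Squaring (A.7) proves the first assertion.

Under Assumption 4, the identity $\mathcal S(\mathbf u^*)=\mathbf u^*$ gives
$$
\|\mathbf U_i-\mathbf u^*\|\le E_i+\gamma\|\mathbf U_{i-1}-\mathbf u^*\| .
$$
Iterate this inequality, apply (A.7) with $\delta/n$ to each of $E_1,\dots,E_n$, and take a union bound. ∎

## References

K. Balasubramanian and S. Ghadimi. Zeroth-order nonconvex stochastic optimization: Handling constraints, high dimensionality, and saddle points. *Foundations of Computational Mathematics*, 22:35–76, 2022.

E. Gobet and P. Turkedjiev. Approximation of backward stochastic differential equations using Malliavin weights and least-squares regression. *Bernoulli*, 22(1):530–562, 2016.

J. Han, W. Hu, J. Long, and Y. Zhao. Deep Picard iteration for high-dimensional nonlinear PDEs. arXiv preprint, 2024.

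A. Hudde, M. Hutzenthaler, and S. Mazzonetto. A stochastic Gronwall inequality and applications to moments, strong completeness, strong local Lipschitz continuity, and perturbations. arXiv:1903.08727, 2019.

M. Hutzenthaler and T. A. Nguyen. Strong convergence rate of Euler–Maruyama approximations in temporal-spatial Hölder-norms. arXiv:2111.04630, 2021.

A. Jentzen and T. Welti. Overall error analysis for the training of deep neural networks via stochastic gradient descent with random initialisation. arXiv:2003.01291, 2020.

Y. Jia, D. Ouyang, H. Pham, and X. Y. Zhou. A zeroth-order deep learning method for fully nonlinear parabolic partial differential equations with unknown coefficients. arXiv:2606.24999, 2026.

S. Mendelson. Learning without concentration. arXiv:1401.0304, 2014.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.

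A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
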